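\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{M}_n^{+}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
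\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fine Convex Quantization Preserves Logconcavity in the Full Scale Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With logconcave noise and convex quantization cells, the likelihood is known to be jointly logconcave in the location and a scalar scale or, for rectangular cells, a diagonal scale. This excludes unknown noise correlations. We prove joint logconcavity in the location and the full scale matrix wherever the product of the quantization step, the norm of the scale matrix, and the slope of the noise log-density is at most $2\pi/3$. For smooth noise we give a version with the optimal dimension-free constant, $\sqrt{12}$. We also characterize the cells and the cones of scale matrices for which no restriction on the step is needed. Finally, we give a condition on the observed cells under which the likelihood of a Gaussian mean and covariance has exactly one stationary point.
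\end{abstract}
\begin{IEEEkeywords}
Likelihood, Logconcavity, Vector quantization, Covariance estimation, Grouped data.
\end{IEEEkeywords}

\section{Introduction}

The channels of a measurement system usually have correlated errors, and the correlations must often be learned from quantized readings. Without quantization, logconcave noise makes the joint estimation of a location vector and a scale matrix a convex problem. In this paper, we show that the same is true of quantized data on explicit parameter regions, which grow as the quantizer is refined.

The question matters wherever the exact likelihood is used: in sensor arrays with low-resolution analog-to-digital converters (ADCs), in pixelated detectors, and in tables of grouped records. Means and covariances are commonly fitted to grouped data by local methods such as expectation--maximization~\cite{Shirazi}, and one would like to know when the point found is the maximum likelihood (ML) estimate.

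Concavity results for grouped data go back to Pratt~\cite{Pratt} and Burridge~\cite{Burridge}. The closest work to ours is that of del Aguila Pla, Boquet-Pujadas, and Jald\'en~\cite{Source}. For logconcave noise and convex cells, they prove logconcavity when the scale matrix is fixed, is a multiple of the identity or, for independent ADCs, is diagonal. They leave arbitrary positive-definite matrices open, and observe that their argument by Minkowski sums is unlikely to reach that case. The algorithms for coarse Gaussian data in~\cite{Fotakis,Kalavasis} rest on concavity in the mean, with the covariance known. For unquantized data, convex regions on which a multimodal covariance likelihood is logconcave were found in~\cite{Zwiernik}.

We answer the question of~\cite{Source} in both directions. Our main result gives joint logconcavity with a full scale matrix, for any logconcave noise, under a bound on the size of the cell. It uses a source of concavity that Minkowski sums do not see, the curvature of the Jacobian $\det\bPsi$. Conversely, some restriction is unavoidable: in dimension two or more, no nontrivial cell gives a logconcave likelihood over all locations and all scale matrices. We obtain this from a necessary and sufficient condition that contains the three cases of~\cite{Source}. To our knowledge, these results are new. The tools come from Pr\'ekopa~\cite{Prekopa}, from the Reilly-formula approach~\cite{KM} to the Brascamp--Lieb inequality~\cite{BL}, and from spectral estimates on convex domains~\cite{PW,FNT,Pauly}.

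Section~\ref{sec:cont} identifies the curvature available for continuous data. Section~\ref{sec:main} states the results for quantized data. Section~\ref{sec:proofs} proves them with the help of a variance inequality that is established in the Appendix.

\section{Curvature for Continuous Data}\label{sec:cont}

We work with the location-scale model of~\cite{Source},
\begin{equation}\label{eq:model}
\by=\bPsi^{-1}(\bS\bx+\bw),
\end{equation}
where $\bS$ is a known $n\times m$ matrix, $\bx\in\R^m$, and $\bPsi$ belongs to the cone $\PD$ of symmetric positive-definite $n\times n$ matrices. Throughout, the noise $\bw$ has a logconcave pdf $f=e^{-V}$, with $V\colon\R^n\to(-\infty,\infty]$ convex and lower semicontinuous. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_\F$ for the Euclidean, operator, and Frobenius norms. A subscript $\alpha\in[0,1]$ denotes a convex combination, as in $\bPsi_\alpha=\alpha\bPsi_1+(1-\alpha)\bPsi_0$.

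The log-likelihood of $\by$ is $\log\det\bPsi-V(\bPsi\by-\bS\bx)$. The second term is already concave in $(\bx,\bPsi)$, so the curvature of the first is a surplus. A standard computation quantifies it.

\begin{proposition}[The Jacobian Supplies Curvature]\label{prop:det}
For $\bPsi\in\PD$ and symmetric $\bH$,
\[
\frac{d^2}{dt^2}\log\det(\bPsi+t\bH)\Big|_{t=0}\le-\frac{\|\bH\|_\F^2}{\|\bPsi\|^2}.
\]
\end{proposition}
\begin{proof}
In an orthonormal eigenbasis of $\bPsi$, with eigenvalues $\psi_j$, the derivative is $-\tr[(\bPsi^{-1}\bH)^2]=-\sum_{j,k}H_{jk}^2/(\psi_j\psi_k)$.
\end{proof}

\section{Full-Matrix Logconcavity for Quantized Data}\label{sec:main}

Suppose now that only $z=Q(\by)$ is observed, where $Q$ is a measurable map to a countable set. We call $\cK=Q^{-1}(z)$ the \emph{cell} and assume that it has positive volume. The likelihood is the probability of the \emph{noise region} $\bPsi\cK-\bS\bx$, that is,
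\begin{equation}\label{eq:lik}
\cL(\bx,\bPsi;z)=\det\bPsi\int_{\cK}f(\bPsi\by-\bS\bx)\,d\by.
\end{equation}
Null sets do not affect \eqref{eq:lik}, so convex cells are taken to be closed.

A convex cell has \emph{step at most $D$} if it is a Cartesian product $\cK_1\times\dots\times\cK_r$ of convex sets, each of diameter at most $D$. With $r=1$, this covers every bounded convex cell. With $r=n$, it covers the bounded cells of independent ADCs, and $D$ is then the largest bin width, whatever the dimension.

Let $G(\bx,\bPsi)$ be the Lipschitz constant of $V$ on the interior of the noise region, with $G=\infty$ if $V$ is not finite there. Our main result is the following.

\begin{theorem}[Fine Convex Quantizers Generate Logconcave Likelihoods in the Full Scale Matrix]\label{th:main}
Let $\cK$ be convex with step at most $D$, and let $\Theta\subseteq\R^m\times\PD$ be convex. Then $\cL(\bx,\bPsi;z)$ is jointly logconcave on $\Theta$ if either
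\begin{enumerate}
\item[a)] $D\,\|\bPsi\|\,G(\bx,\bPsi)\le 2\pi/3$ on $\Theta$, or
\item[b)] $V$ has a $\beta$-Lipschitz gradient on $\R^n$ and, on $\Theta$,
\[
D\,\|\bPsi\|\,\bigl(G(\bx,\bPsi)+2\sqrt{\beta}\bigr)\le\sqrt{12}.
\]
\end{enumerate}
Neither statement holds in all dimensions with a constant larger than $\sqrt{12}$ on the right, even for Gaussian noise and cubic cells.
\end{theorem}

Part a) needs no smoothness. For independent standard Laplace or logistic noise components, $G\le\sqrt n$, and we obtain logconcavity over all $\bx$ and all $\bPsi$ with $\|\bPsi\|\le2\pi/(3D\sqrt n)$. For standard Gaussian noise, $G=\max_{\by\in\cK}|\bPsi\by-\bS\bx|$ is a convex function. Part b) then applies, for each $\tau>0$, to the convex set
\[
\bigl\{(\bx,\bPsi):\ \|\bPsi\|\le\tau,\ G(\bx,\bPsi)\le\sqrt{12}/(D\tau)-2\bigr\}.
\]
The critical length $D/\sqrt{12}$ is the standard deviation in the classical additive model of quantization error.

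We next determine when the restrictions of Theorem~\ref{th:main} can be dropped. For $\bPsi_0,\bPsi_1\in\PD$, the matrix $\bB=\bPsi_0^{-1}\bPsi_1$ is diagonalizable with positive eigenvalues. Write $\bB=\sum_k\lambda_k\bP_k$, with distinct $\lambda_k$ and (possibly oblique) spectral projections $\bP_k$. We say that $\bB$ \emph{splits} $\cK$ if $\cK$ equals the Minkowski sum $\sum_k\bP_k\cK$. Recall that a function is quasiconcave if its superlevel sets are convex, which is weaker than logconcavity.

\begin{theorem}[Exact Conditions for Logconcavity at All Locations]\label{th:iff}
Let $\bS$ have rank $n$.
\begin{enumerate}
\item[a)] Let $\cP\subseteq\PD$ be a nonempty convex cone. The likelihood is logconcave on $\R^m\times\cP$ if and only if $\cK$ is, up to a null set, a closed convex set that is split by $\bPsi_0^{-1}\bPsi_1$ for all $\bPsi_0,\bPsi_1\in\cP$. Otherwise, it is not even quasiconcave there.
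\item[b)] If $n\ge2$ and $\cK\ne\R^n$ is convex, the likelihood is not quasiconcave on $\R^m\times\PD$.
\item[c)] If $n\ge2$ and $\cK\neq\R^n$ is convex, the likelihood is logconcave on $\R^m\times\{\bPsi\in\PD:\|\bPsi\|\le\tau\}$ for some $\tau>0$ if and only if $\cK$ is bounded and $V$ is finite and Lipschitz on $\R^n$.
\end{enumerate}
The ``if'' parts of a) and c) hold for every $\bS$.
\end{theorem}

The three cases of~\cite{Source} follow from part a), with $\cP$ the ray through a fixed matrix, the ray through $\bI$, and the diagonal cone. Part a) also covers transform quantizers. If $\bT$ is invertible and $\bT\cK$ is a product of $r$ convex sets, one may take all matrices $\bT^\T\operatorname{diag}(\psi_1\bI,\dots,\psi_r\bI)\bT$ with $\psi_j>0$. On the other hand, by Lemma~\ref{lem:split} below, a hexagon is split only by multiples of $\bI$, and a bounded box only by diagonal matrices. For these two cells, the scalar and diagonal cones of~\cite{Source} are therefore maximal.

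With several samples, the slope $G$ can be replaced by an average, which leads to a global statement. Consider $N$ independent observations with $\bw\sim\mathcal N(\mathbf 0,\bI)$ and $\bS=\bI$, so that the mean and covariance of $\by$ are both unknown. Let $\cK^{(1)},\dots,\cK^{(N)}$ be the observed cells and $\ell=\sum_i\log\cL(\cdot,\cdot\,;z_i)$. Define
\begin{align*}
R(\bx,\bPsi)&=\max\Bigl\|\frac1N\sum_i(\bPsi\by_i-\bx)(\bPsi\by_i-\bx)^\T\Bigr\|,\\
s^2&=\min\lambda_{\min}\Bigl(\frac1N\sum_i(\by_i-\bar\by)(\by_i-\bar\by)^\T\Bigr),
\end{align*}
where both extrema are over $\by_i\in\cK^{(i)}$ and $\bar\by$ is the mean of the $\by_i$. The function $R$ is convex. The number $s\ge0$ is the smallest standard deviation, in any direction, of any data set consistent with the observations.

\begin{theorem}[Well-Spread Data Generate a Unique Stationary Point]\label{th:gauss}
In this Gaussian model, let the observed cells be convex with step at most $D$. Then,
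\begin{enumerate}
\item[a)] $\ell$ is concave on every convex subset of $\R^n\times\PD$ on which $D^2\|\bPsi\|^2(1+R)\le\pi^2$,
\item[b)] if $D<\pi s/\sqrt2$, then $\ell$ has exactly one stationary point in $\R^n\times\PD$, and this point is the ML estimate.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:gauss} is deterministic and does not require the model to be correct. Its last condition is easy to certify. If each $\cK^{(i)}$ lies in a ball of radius $\varrho$, and the centers have standard deviation at least $\hat s$ in every direction, then $s\ge\hat s-\varrho$.

The three theorems are proved at the end of the next section.

\section{Mathematical Study of Matrix Scales Under Quantization}\label{sec:proofs}

We use two published results on logconcave functions.

\begin{theorem}[Pr\'ekopa's Theorem \cite{Prekopa}]\label{th:prekopa}
If $h\colon\R^k\times\R^l\to[0,\infty)$ is logconcave and integrable in its second argument, then $\int h(\cdot,\bv)\,d\bv$ is logconcave.
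\end{theorem}

\begin{theorem}[Weighted Payne--Weinberger Inequality \cite{PW,FNT}]\label{th:pw}
Under a logconcave pdf on a convex body of diameter at most $D$, every Lipschitz function $\phi$ satisfies $\Var\phi\le(D/\pi)^2\E|\nabla\phi|^2$.
\end{theorem}

Quantization adds a variance term to the Hessian of the log-likelihood. We will offset one part of it against the convexity of $V$ and the remainder against Proposition~\ref{prop:det}. The next lemma, proved in the Appendix, makes this division. For $\bq=\mathbf 0$ it reduces to the Brascamp--Lieb inequality~\cite{BL}. We write $\|\bq\|_2^2=\E|\bq|^2$.

\begin{lemma}[Small Cells Strengthen the Brascamp--Lieb Inequality]\label{lem:var}
Let $\cK$ be convex with step at most $D$. Let $W$ and $\phi$ be smooth near $\cK$, with $W$ convex, and take expectations under the pdf on $\cK$ proportional to $e^{-W}$. Suppose that $\nabla\phi=(\nabla^2W)\bp+\bq$ for continuous vector fields $\bp,\bq$, and set
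\[
J=\Var\phi-\E[\bp^\T(\nabla^2W)\bp].
\]
\begin{enumerate}
\item[a)] If $|\nabla W|\le g<2\pi/D$ on $\cK$, then
\[
J\le\frac{\|\bq\|_2^2}{(\pi/D-g/2)^2}.
\]
\item[b)] If $\nabla^2W\preceq b\bI$ on $\cK$, with $b<\pi^2/D^2$, then for every constant vector $\bc$,
\[
J\le\frac{\bigl(\|\bq-\bc\|_2+\pi|\bc|/\sqrt{12}\bigr)^2}{\pi^2/D^2-b}.
\]
\end{enumerate}
\end{lemma}

The link with the likelihood is a form of the missing-information identity~\cite{Louis}.

\begin{lemma}[Curvature of the Quantized Likelihood]\label{lem:hess}
Let $\cK$ be compact and $V$ smooth near the noise region. For $\bh\in\R^m$ and symmetric $\bH$, define the following functions of $\by$:
\begin{align*}
\bw&=\bPsi\by-\bS\bx, & W&=V(\bw), & \bp&=\bPsi^{-1}\bv,\\
\bv&=\bH\by-\bS\bh, & \phi&=\bv^\T\nabla V(\bw), & \bq&=\bH\nabla V(\bw).
\end{align*}
Then $\nabla\phi=(\nabla^2W)\bp+\bq$ and, with $J$ as in Lemma~\ref{lem:var},
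\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}\log\cL(\bx+t\bh,\bPsi+t\bH;z)\Big|_{t=0}\le J-\frac{\|\bH\|_\F^2}{\|\bPsi\|^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\nabla^2W=\bPsi(\nabla^2V)\bPsi$ and $\nabla\phi=\bPsi(\nabla^2V)\bv+\bH\nabla V$, which gives the first claim. The second derivative of $\log\int_\cK e^{-V(\bw+t\bv)}d\by$ at $t=0$ is $\Var\phi-\E[\bv^\T(\nabla^2V)\bv]=J$. Now use \eqref{eq:lik} and Proposition~\ref{prop:det}.
\end{proof}

We turn to the geometry behind Theorem~\ref{th:iff}. A \emph{regular normal} of a convex cell is a nonzero outer normal at a boundary point that has a unique supporting hyperplane. The cell is the intersection of the corresponding half-spaces~\cite[Thm.~18.8]{Rockafellar}. Condition ii) below is the inclusion on which~\cite{Source} relies, and the implication from i) to ii) extends the computation made there.

\begin{lemma}[Minkowski Inclusion Is Equivalent to Splitting]\label{lem:split}
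For a convex cell $\cK$, matrices $\bPsi_0,\bPsi_1\in\PD$, and $\bB=\bPsi_0^{-1}\bPsi_1$, the following are equivalent:
\begin{enumerate}
\item[i)] $\bB$ splits $\cK$,
\item[ii)] $\alpha\bPsi_1\cK+(1-\alpha)\bPsi_0\cK\subseteq\bPsi_\alpha\cK$ for all $\alpha\in[0,1]$,
\item[iii)] every regular normal of $\cK$ is an eigenvector of $\bB^\T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume i), and put $c_k=\alpha\lambda_k/(\alpha\lambda_k+1-\alpha)\in[0,1]$. For $\by_0,\by_1\in\cK$,
\begin{multline*}
\bPsi_\alpha^{-1}\bigl(\alpha\bPsi_1\by_1+(1-\alpha)\bPsi_0\by_0\bigr)\\
=\sum_k\bP_k\bigl(c_k\by_1+(1-c_k)\by_0\bigr)\in\sum_k\bP_k\cK=\cK.
\end{multline*}
This is ii).

Assume ii). Let $\ba$ be a regular normal at $\by$, and put $\bnu=\bPsi_{1/2}^{-1}\ba$. For every $\by'\in\cK$,
\[
\bnu^\T(\bPsi_0\by'+\bPsi_1\by)\le2\ba^\T\by=\bnu^\T(\bPsi_0\by+\bPsi_1\by).
\]
Thus $\bPsi_0\bnu$ is an outer normal at $\by$, hence a positive multiple of $\ba$. By symmetry, so is $\bPsi_1\bnu=\bB^\T\bPsi_0\bnu$. This gives iii).

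Assume iii), and let $\by=\sum_l\bP_l\by_l$ with all $\by_l\in\cK$. Each regular normal satisfies $\ba=\bP_k^\T\ba$ for some $k$, so $\ba^\T\by=\ba^\T\by_k$. Hence $\by$ lies in all the half-spaces whose intersection is $\cK$. This proves $\sum_k\bP_k\cK\subseteq\cK$, and the reverse inclusion follows from $\sum_k\bP_k=\bI$.
\end{proof}

For the converse statements, put
\[
F(\bu,\bPsi)=\Prob[\bu+\bw\in\bPsi\cK],
\]
so that $\cL(\bx,\bPsi;z)=F(\bS\bx,\bPsi)$. If $\bS$ has rank $n$, it has a linear right inverse, and logconcavity or quasiconcavity of $\cL$ passes to $F$.

\begin{lemma}[Quasiconcavity Forces the Minkowski Inclusion]\label{lem:nec}
Let $F$ be quasiconcave on $\R^n\times\cP$, with $\cP\subseteq\PD$ a nonempty convex cone. Then $\cK$ is, up to a null set, a closed convex set that satisfies Lemma~\ref{lem:split}.ii for all $\bPsi_0,\bPsi_1\in\cP$.
\end{lemma}
\begin{proof}
For $t>0$,
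\begin{equation}\label{eq:zoom}
F(t\bPsi\by,t\bPsi)=\Prob[\bPsi^{-1}\bw\in t(\cK-\by)].
\end{equation}
If $\by$ is a Lebesgue density point of $\cK$, the part of any fixed ball that lies outside $t(\cK-\by)$ has vanishing volume as $t\to\infty$. Since $\bw$ has a pdf, \eqref{eq:zoom} then tends to $1$. Likewise, it tends to $0$ at density points of the complement. For fixed $\bPsi\in\cP$, the set of $\by$ at which \eqref{eq:zoom} tends to $1$ therefore agrees with $\cK$ almost everywhere. By quasiconcavity it is convex, and we replace $\cK$ by its closure.

Let $\by_0,\by_1$ be interior points of $\cK$, and define $\by$ by $\bPsi_\alpha\by=\alpha\bPsi_1\by_1+(1-\alpha)\bPsi_0\by_0$. Then
\[
F(t\bPsi_\alpha\by,t\bPsi_\alpha)\ge\min_{i\in\{0,1\}}F(t\bPsi_i\by_i,t\bPsi_i)\to1,
\]
so $\by\in\cK$. By continuity, this extends to all $\by_0,\by_1\in\cK$.
\end{proof}

\begin{lemma}[Bounded Scales Require Bounded Cells and Slopes]\label{lem:tails}
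Let $n\ge2$ and let $\cK\ne\R^n$ be convex. Suppose that $F$ is logconcave on $\R^n\times\cP_\tau$, where $\cP_\tau=\{\bPsi\in\PD:\|\bPsi\|\le\tau\}$ and $\tau>0$. Then $\cK$ is bounded, and $V$ is finite and Lipschitz.
\end{lemma}
\begin{proof}
Note first that, whenever $\ba^\T\bb>0$, the matrix
\begin{equation}\label{eq:map}
\frac{\bb\bb^\T}{\ba^\T\bb}+\bI-\frac{\ba\ba^\T}{|\ba|^2}
\end{equation}
is positive definite and maps $\ba$ to $\bb$.

Let $\cC$ be the recession cone of $\cK$. It is closed, and it is $\{\mathbf 0\}$ only if $\cK$ is bounded~\cite[Sec.~8]{Rockafellar}. Take $\bd\in\cC$, $\bPsi_0\in\cP_\tau$, $\bPsi_1=\tau\bI$, and $\bu_i$ with $F(\bu_i,\bPsi_i)>0$. For $t\ge0$ we have $F(\bu_0+t\bPsi_0\bd,\bPsi_0)\ge F(\bu_0,\bPsi_0)$. Hence, for fixed $\alpha\in(0,1)$,
\[
\inf_{t\ge0}F(\bu_\alpha+t\bPsi_0\bd,\bPsi_\alpha)>0.
\]
The ray $\bu_\alpha+t\bPsi_0\bd$ thus stays within a bounded distance of $\bPsi_\alpha\cK$, which implies $\bPsi_\alpha^{-1}\bPsi_0\bd\in\cC$. Letting $\alpha\to1$ and rescaling shows that every matrix in $\PD$ maps $\cC$ into itself. If $\bd\ne\mathbf 0$, then by \eqref{eq:map} $\cC$ contains the half-space $\{\bb:\bd^\T\bb\ge0\}$. In particular, it contains $\pm\be$ for a unit vector $\be\perp\bd$. The same argument applied to $\pm\be$ gives $\cC=\R^n$, contrary to $\cK\neq\R^n$. So $\cK$ is bounded.

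Suppose now that $V$ is not both finite and Lipschitz. Then the convex set of $\bxi$ with $\sup_\bw(\bxi^\T\bw-V(\bw))<\infty$ is unbounded~\cite[Cor.~13.3.3]{Rockafellar}. The origin is an interior point of this set, because logconcave pdfs decay exponentially. Its interior therefore contains a ray $\{t\bxi:t\ge0\}$ with $\bxi\neq\mathbf 0$, and $M(t)=\E e^{t\bxi^\T\bw}$ is finite for all $t\ge0$. By Fubini's theorem,
\[
\int F(\bu,\bPsi)e^{-t\bxi^\T\bu}d\bu=M(t)\det\bPsi\int_\cK e^{-t\bxi^\T\bPsi\by}d\by.
\]
By Theorem~\ref{th:prekopa}, this is logconcave in $\bPsi\in\cP_\tau$. Drop $M(t)$, take logarithms, divide by $t$, and let $t\to\infty$. We find that $h_\cK(-\bPsi\bxi)$ is concave in $\bPsi$, where $h_\cK(\ba)=\max_{\by\in\cK}\ba^\T\by$. By homogeneity, it is concave on all of $\PD$. For a unit vector $\be\perp\bxi$ and $\varepsilon>0$, \eqref{eq:map} provides $\bPsi_\pm\in\PD$ with $\bPsi_\pm\bxi=\varepsilon\bxi\pm\be$. Hence
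\[
h_\cK(-\varepsilon\bxi-\be)+h_\cK(-\varepsilon\bxi+\be)\le2h_\cK(-\varepsilon\bxi).
\]
As $\varepsilon\to0$, this says that $\cK$ has width zero in the direction $\be$, although it has positive volume.
\end{proof}

We are now ready to prove the results of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $(\bx,\bPsi)$ and write $\tau=\|\bPsi\|$. Suppose first that $V$ is smooth near the noise region and that $|\nabla V|\le G$ on that region, for a number $G$ that satisfies a) or b). By Lemma~\ref{lem:hess}, it suffices to show that $J\le\|\bH\|_\F^2/\tau^2$.

In case a), $|\nabla W|\le\tau G\le2\pi/(3D)$ and $|\bq|\le G\|\bH\|_\F$. Lemma~\ref{lem:var}.a with $g=2\pi/(3D)$ gives
\[
J\le\Bigl(\frac{3DG}{2\pi}\Bigr)^2\|\bH\|_\F^2\le\frac{\|\bH\|_\F^2}{\tau^2}.
\]

In case b), Lemma~\ref{lem:var}.b applies with $b=\beta\tau^2\le3/D^2$. For a fixed vector $\ba$, the function $\ba^\T\nabla V(\bw)$ has gradient $(\nabla^2W)\bPsi^{-1}\ba$ in $\by$. The lemma with $\bq=\bc=\mathbf 0$ bounds its variance by $\E[\ba^\T(\nabla^2V)\ba]\le\beta|\ba|^2$. Now take $\bq=\bH\nabla V$ and $\bc=\E\bq$. Summing over the rows of $\bH$ gives $\|\bq-\bc\|_2^2\le\beta\|\bH\|_\F^2$, while $|\bc|\le G\|\bH\|_\F$. With $\kappa=\pi/\sqrt{12}$, we obtain
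\[
J\le\frac{(\kappa G+\sqrt\beta)^2}{\pi^2/D^2-\beta\tau^2}\,\|\bH\|_\F^2.
\]
The fraction is at most $1/\tau^2$ because, as $2\kappa>\sqrt2$,
\[
(\kappa G+\sqrt\beta)^2+\beta\le\kappa^2(G+2\sqrt\beta)^2\le\frac{\pi^2}{D^2\tau^2}.
\]

For general $V$, fix a closed segment in $\Theta$, and let $\cK'$ be a copy of $\cK$ shrunk about an interior point. It also has step at most $D$. Along the segment, the noise region of $\cK'$ stays a fixed positive distance from the complement of that of $\cK$. Convolve $V$ with a smooth probability kernel of smaller radius. The result is smooth and convex near the noise regions of $\cK'$, and it obeys there the bound $G(\bx,\bPsi)$ on the gradient and, in case b), the bound $\beta$ on the Hessian. The argument above did not use the normalization of $f$, so the corresponding function \eqref{eq:lik} is logconcave on the segment. Let the radius tend to $0$, and then let $\cK'$ grow to $\cK$. Pointwise limits preserve logconcavity, which proves a) and b).

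For the last claim, let $c>\gamma>\sqrt{12}$. Take standard Gaussian noise, $\bS=\bI$, and $\cK=[-\frac12,\frac12]^n$, so that $D=\beta=1$. With $\be=n^{-1/2}(1,\dots,1)^\T$, consider
\[
\bx=\gamma\be/\varepsilon,\qquad\bPsi(t)=\varepsilon(\bI+t\be\be^\T),\qquad|t|\le t_0<1.
\]
Up to a term independent of $t$, the log-likelihood is
\[
\log(1+t)+\log\int_\cK e^{\gamma(1+t)\be^\T\by-|\bPsi(t)\by|^2/2}\,d\by.
\]
As $\varepsilon\to0$, this tends to $\log(1+t)+n\Lambda(\gamma(1+t)/\sqrt n)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(\eta)=\log\frac{\sinh(\eta/2)}{\eta/2}=\frac{\eta^2}{24}+O(\eta^4).
\end{equation}
As $n\to\infty$, this tends in turn to $\log(1+t)+\gamma^2(1+t)^2/24$, whose second derivative at $0$ is $\gamma^2/12-1>0$. Choose $t_0$ so that this limit is strictly convex on $[-t_0,t_0]$ and $\gamma(1+t_0)<c$. For $n$ large and then $\varepsilon$ small, midpoint concavity fails at $t=-t_0,0,t_0$. However, on the whole segment,
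\[
\|\bPsi(t)\|(G+2)\le\varepsilon(1+t_0)\bigl(\gamma/\varepsilon+\varepsilon\sqrt n+2\bigr)<c
\]
for small $\varepsilon$. So neither a) nor b) holds with the constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Under the splitting condition, Lemma~\ref{lem:split} shows that
\[
\{(\bx,\bPsi,\bw):\ \bPsi\in\cP,\ \bS\bx+\bw\in\bPsi\cK\}
\]
is convex. Multiplying its indicator by $f(\bw)$ and applying Theorem~\ref{th:prekopa} gives logconcavity, for any $\bS$. Conversely, quasiconcavity implies the splitting condition by Lemmas~\ref{lem:nec} and~\ref{lem:split}. This proves a).

In b), $\cK$ has a regular normal because $\cK\ne\R^n$. By a) and Lemma~\ref{lem:split} with $\bPsi_0=\bI$, quasiconcavity would make it an eigenvector of every matrix in $\PD$. This is impossible for $n\ge2$.

In c), sufficiency is Theorem~\ref{th:main}.a and necessity is Lemma~\ref{lem:tails}.
\end{proof}

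\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Let $\E_i$ denote expectation given $\by\in\cK^{(i)}$ under the parameters $(\bx,\bPsi)$. Put $\bM=\frac1N\sum_i\E_i[\bw\bw^\T]$ and $\tau=\|\bPsi\|$, and let $\ell''$ be the second derivative in the direction $(\bh,\bH)$. If $\tau<\pi/D$, we apply Lemma~\ref{lem:hess} and Lemma~\ref{lem:var}.b to each sample, with $b=\tau^2$ and $\bc=\mathbf 0$. Since $\frac1N\sum_i\E_i|\bH\bw|^2=\tr(\bH\bM\bH)$,
\begin{equation}\label{eq:multi}
\frac{\ell''}{N}\le\Bigl(\frac{\|\bM\|}{\pi^2/D^2-\tau^2}-\frac1{\tau^2}\Bigr)\|\bH\|_\F^2.
\end{equation}
Jensen's inequality gives $0<\|\bM\|\le R$, and a) follows.

For b), consider a stationary point. The derivative in $\bx$ gives $\sum_i\E_i\bw=\mathbf 0$. The derivative in $\bPsi$ then gives, for all symmetric $\bH$,
\[
\tr(\bH\bPsi^{-1})=\frac1N\sum_i\E_i[\bw^\T\bH\by]=\tr(\bH\bPsi^{-1}\bM).
\]
Thus $\bPsi^{-1}(\bM-\bI)+(\bM-\bI)\bPsi^{-1}=\mathbf 0$, and diagonalizing $\bPsi$ shows that $\bM=\bI$. The points $\by_i=\E_i\by$ lie in $\cK^{(i)}$ and satisfy $\bPsi\bar\by=\bx$. Therefore,
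\[
\bI=\bM\succeq\frac1N\sum_i\bPsi(\by_i-\bar\by)(\by_i-\bar\by)^\T\bPsi\succeq s^2\bPsi^2.
\]
It follows that $2\tau^2\le2/s^2<\pi^2/D^2$, and \eqref{eq:multi} gives $\ell''<0$ whenever $\bH\neq\mathbf 0$. If $\bH=\mathbf 0$ and $\bh\ne\mathbf 0$, each sample contributes $\Var(\bh^\T\bw)-|\bh|^2$ to $\ell''$. Lemma~\ref{lem:var}.b with $\bp=(1-\varepsilon)\bPsi^{-1}\bh$ and $\bq=\varepsilon\bPsi\bh$ bounds this variance by $(1-\varepsilon)^2|\bh|^2+O(\varepsilon^2)$, which is less than $|\bh|^2$ for small $\varepsilon>0$. So the Hessian is negative definite at every stationary point.

Bounding the integrand in \eqref{eq:lik} by its maximum gives
\[
\frac{\ell}{N}\le C+\log\det\bPsi-\frac{s^2}2\|\bPsi\|_\F^2-\frac12\min_{\bar\by}|\bPsi\bar\by-\bx|^2,
\]
where $C$ is a constant and $\bar\by$ ranges over the compact set $\frac1N\sum_i\cK^{(i)}$. Hence the superlevel sets of $\ell$ are compact subsets of $\R^n\times\PD$, and a global maximizer exists. Every trajectory of the gradient ascent flow remains in such a set, so it has a stationary limit point. That point is a nondegenerate maximum, so the trajectory converges to it. The basins of attraction of the stationary points are thus nonempty, open, and disjoint, and they cover the connected set $\R^n\times\PD$. There is therefore only one.
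\end{proof}

\appendix[Tangential vector fields]

We prove Lemma~\ref{lem:var} by the duality method based on Reilly's formula~\cite{KM}. The proof of the Brascamp--Lieb inequality by this method discards two nonnegative terms. Retaining such terms is a known way of improving it on convex bodies~\cite{BJ,CLR}. Here we bound them from below in each factor of the cell separately.

Let $\Omega$ be a product of one or more convex bodies with smooth boundaries, intervals included. Give it the pdf $\rho\propto e^{-W}$, with $W$ smooth and convex. Away from its corners, $\partial\Omega$ has an outer unit normal $\bnu$ and a second fundamental form $\II\succeq0$. A smooth field $\bX$ on $\Omega$ is \emph{tangential} if $\bnu^\T\bX=0$ on $\partial\Omega$. With $\nabla\bX$ its Jacobian matrix, define
\begin{align*}
\delta\bX&=\dv\bX-\bX^\T\nabla W,\\
\cE(\bX)&=\int_\Omega\|\nabla\bX\|_\F^2\,\rho+\int_{\partial\Omega}\II(\bX,\bX)\,\rho.
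\end{align*}
For tangential $\bX$ and smooth $\phi$, the divergence theorem gives
\begin{equation}\label{eq:ibp}
\E[\bX^\T\nabla\phi]=-\E[(\phi-\E\phi)\,\delta\bX].
\end{equation}

\begin{lemma}[Reilly's Formula for Tangential Fields]\label{lem:reilly}
For tangential $\bX$,
\begin{multline*}
\E[(\delta\bX)^2]+\tfrac12\E\|\nabla\bX-(\nabla\bX)^\T\|_\F^2\\
=\cE(\bX)+\E[\bX^\T(\nabla^2W)\bX].
\end{multline*}
\end{lemma}
\begin{proof}
We include the classical computation because $\Omega$ has corners. Expanding derivatives gives
\begin{multline*}
\delta\bigl[(\delta\bX)\bX-(\nabla\bX)\bX\bigr]\\
=(\delta\bX)^2-\tr[(\nabla\bX)^2]-\bX^\T(\nabla^2W)\bX.
\end{multline*}
By the divergence theorem in each factor, the expectation of the left side is $-\int_{\partial\Omega}\bnu^\T(\nabla\bX)\bX\,\rho$. Differentiating $\bnu^\T\bX=0$ along $\bX$ shows that $-\bnu^\T(\nabla\bX)\bX=\II(\bX,\bX)$. Finally, $\tr(\mathbf A^2)=\|\mathbf A\|_\F^2-\frac12\|\mathbf A-\mathbf A^\T\|_\F^2$ for every square matrix $\mathbf A$.
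\end{proof}

\begin{lemma}[Tangential Gradients on Small Cells Have Large Energy]\label{lem:energy}
Let every factor of $\Omega$ have diameter at most $D$, and let $\bX=\nabla\chi$ be tangential.
\begin{enumerate}
\item[a)] If $|\nabla W|\le g<2\pi/D$, then
\[
(\pi/D-g/2)^2\,\|\bX\|_2^2\le\cE(\bX).
\]
\item[b)] If $\nabla^2W\preceq b\bI$ and $\lambda=\pi^2/D^2-b>0$, then
\[
\lambda\|\bX\|_2^2\le\cE(\bX),\qquad\lambda|\E\bX|^2\le\frac{\pi^2}{12}\,\cE(\bX).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first reduce to one factor. Let $\bX_j$ be the block of $\bX$ in the $j$th factor. With the other variables frozen, it is a tangential gradient on that factor, and the restriction of $W$ satisfies the same hypotheses. Let $\cE_j$ be the energy of $\bX_j$ under the conditional pdf. Dropping the off-diagonal blocks of $\nabla\bX$ gives $\sum_j\E[\cE_j]\le\cE(\bX)$. The claims thus follow by averaging and summing their one-factor versions, with Jensen's inequality for the last one. From now on, $\Omega$ is smooth and has diameter at most $D$.

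By \eqref{eq:ibp} with $\phi=\chi$ and Theorem~\ref{th:pw},
\begin{equation}\label{eq:dual}
\|\bX\|_2\le(D/\pi)\,\|\delta\bX\|_2.
\end{equation}

For a), let $\cE_0$ denote $\cE$ with $\rho$ replaced by $1$. We claim that every tangential field $\bY$, gradient or not, satisfies
\begin{equation}\label{eq:gaffney}
\frac{\pi^2}{D^2}\int_\Omega|\bY|^2\le\cE_0(\bY).
\end{equation}
This is a known bound on the Maxwell constant, and we follow the argument of Pauly~\cite{Pauly}. Solve $\Delta\zeta=\dv\bY$ with the homogeneous Neumann condition. The solution is smooth, and $\bZ=\bY-\nabla\zeta$ is tangential and divergence-free. Hence $\bZ$ is orthogonal to all gradients, and in particular its components have zero integral. Lemma~\ref{lem:reilly} with $W=0$, applied to $\bY$ and to $\bZ$, gives $\cE_0(\bY)=\int(\Delta\zeta)^2+\cE_0(\bZ)$. By \eqref{eq:dual} with $W=0$, the first term is at least $(\pi/D)^2\int|\nabla\zeta|^2$. By Theorem~\ref{th:pw} for each component, the second is at least $(\pi/D)^2\int|\bZ|^2$. Orthogonality gives \eqref{eq:gaffney}.

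Now take $\bY=\sqrt\rho\,\bX$, for which $\nabla\bY=\sqrt\rho\,(\nabla\bX-\frac12\bX(\nabla W)^\T)$. The triangle inequality yields
\[
\frac\pi D\|\bX\|_2\le\sqrt{\cE_0(\bY)}\le\sqrt{\cE(\bX)}+\frac g2\|\bX\|_2,
\]
which is a).

For b), Lemma~\ref{lem:reilly} gives $\|\delta\bX\|_2^2\le\cE(\bX)+b\|\bX\|_2^2$. With \eqref{eq:dual}, this implies
\begin{equation}\label{eq:delta}
\lambda\,(D/\pi)^2\,\|\delta\bX\|_2^2\le\cE(\bX),
\end{equation}
and hence the first inequality. The second follows from \eqref{eq:delta} and \eqref{eq:ibp} with $\phi=\ba^\T\by$ and $|\ba|=1$, once we know that $\Var(\ba^\T\by)\le D^2/12$.

This variance bound is standard, and we recall why. By Theorem~\ref{th:prekopa} and rescaling, it concerns a logconcave pdf $p(t)$ on $[-\frac12,\frac12]$. Choose the pdf $p_\eta\propto e^{\eta t}$ on that interval with the same mean. Unless $p=p_\eta$ almost everywhere, $\{p>p_\eta\}$ is an interval, with endpoints $t_1,t_2$. The variance of $p$ minus that of $p_\eta$ is then $\int(t-t_1)(t-t_2)(p-p_\eta)\,dt\le0$. By \eqref{eq:Lambda} and the product formula for $\sinh$, the variance of $p_\eta$ is
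\[
\Lambda''(\eta)=\sum_{k\ge1}\frac{2(4\pi^2k^2-\eta^2)}{(4\pi^2k^2+\eta^2)^2}\le\sum_{k\ge1}\frac1{2\pi^2k^2}=\frac1{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Approximating each factor of $\cK$ from inside by smooth convex bodies, we may assume that $\cK=\Omega$ is as above. By the Lax--Milgram theorem, there is $\chi\in H^1(\Omega)$ with
\[
\E[(\nabla\chi)^\T\nabla\zeta]=\E[(\phi-\E\phi)\zeta]\quad\text{for all }\zeta\in H^1(\Omega).
\]
Replacing $\zeta$ by $e^W\zeta$ shows that $\chi$ is in the domain of the unweighted Neumann Laplacian, with $-\Delta\chi=\phi-\E\phi-(\nabla W)^\T\nabla\chi\in L^2$. Expand $\chi$ in products of Neumann eigenfunctions of the factors. The partial sums $\chi_k$ are smooth and have tangential gradients $\bX^{(k)}$. Moreover, $\nabla\chi_k\to\nabla\chi$ and $\Delta\chi_k\to\Delta\chi$ in $L^2$. So $-\delta\bX^{(k)}\to\phi-\E\phi$ in $L^2$ and, by \eqref{eq:ibp},
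\[
\Var\phi=\lim_{k\to\infty}\E\bigl[2(\nabla\phi)^\T\bX^{(k)}-(\delta\bX^{(k)})^2\bigr].
\]
For $\bX=\bX^{(k)}$, Lemma~\ref{lem:reilly} shows that this expectation equals
\[
\E\bigl[(2\bp-\bX)^\T(\nabla^2W)\bX\bigr]+2\E[\bq^\T\bX]-\cE(\bX).
\]
Since $\nabla^2W\succeq0$, the first term is at most $\E[\bp^\T(\nabla^2W)\bp]$. Consequently, $J\le A^2$ for any number $A$ such that $\E[\bq^\T\bX]\le A\sqrt{\cE(\bX)}$ for all tangential gradients.

In case a), Lemma~\ref{lem:energy}.a allows $A=\|\bq\|_2/(\pi/D-g/2)$. In case b), we use
\[
\E[\bq^\T\bX]\le\|\bq-\bc\|_2\|\bX\|_2+|\bc|\,|\E\bX|,
\]
and Lemma~\ref{lem:energy}.b allows $A=(\|\bq-\bc\|_2+\pi|\bc|/\sqrt{12})/\sqrt\lambda$.
\end{proof}

\begin{remark}
The best constant in Theorem~\ref{th:main}.a lies between $2\pi/3\approx2.09$ and $\sqrt{12}\approx3.46$, and we have not determined it. We make no claim of optimality for the constants in Theorem~\ref{th:gauss}. The necessity statements of Theorem~\ref{th:iff} use that $\bS\bx$ ranges over all of $\R^n$, so a particular $\bS$ of lower rank may admit further logconcave cases.
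\end{remark}

\end{document}
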